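# Anchored Latents Are Ringed, Not Uniform: The Price of Anchor Dynamics For Contrastive Policy Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive encoders for dynamics adaptation are meant to spread dynamics smoothly and uniformly over a latent sphere. Latent Dynamics Geometries (LDG; Xu et al., 2026) trains them with one fixed *anchor* dynamics in every batch, as an aid to convergence. We ask what the anchor does to the optimum. For the alignment–uniformity objective on $S^m$, any anchor share $q>0$ replaces the uniform optimum by finitely many concentric rings. As $q\to0$, their number is given by the Delsarte–Goethals–Seidel bound, exactly outside narrow transition intervals, and their rescaled radii converge to Bessel zeros. The gaps between rings tear the encoder. With windows of length $H$, the mean squared gradient of the latent centroid is of order $1$ without an anchor and of order $\sqrt H$ with a small fixed anchor share. The transition is sharp, and occurs at $q=2^{m-1}m!\,(\log\log H/\log H)^m$.

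## 1 Introduction

A policy can adapt to new physical conditions by reading a latent code inferred from its recent trajectory. This works best when nearby dynamics receive nearby codes. LDG pursues this property with a contrastive loss whose positive pairs are windows generated by the same dynamics.

Its training procedure also resets some of the parallel environments to one fixed parameter (Xu et al., 2026, Appendix B.4). This *Anchor Dynamics* strategy is presented as a way to speed up optimization. It also puts an atom into an otherwise continuous law of dynamics, and an aligned encoder cannot send an atom to a uniform distribution. **Which geometry does the loss select instead, and how large an anchor share can a smooth geometry tolerate?**

One might expect the other codes to clear a small cap around the anchor and fill the rest of the sphere, as happens for Coulomb repulsion. We show that they condense onto finitely many rings (Theorem 1), which we count and locate (Theorem 2). A connected family of dynamics must then cross the gaps between rings. We determine the resulting roughness jointly in the anchor share and the window length (Theorem 3), which yields the critical share (Corollary 4).

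## 2 Related Work

**Optimal Contrastive Geometry.** Wang and Isola (2020) show that aligned, uniform encoders are optimal when they exist. Zhao et al. (2026) quantify departures from uniformity through spherical harmonics, an expansion we also use. For finitely many imbalanced classes, Fang et al. (2021) and Nguyen et al. (2026) show that rare classes can merge. Here one heavy class is mixed into a continuum, and the continuum loses a dimension at every positive class weight.

**Energy Minimization With External Fields.** The closest mathematical problem is equilibrium on a sphere in the field of a point charge. For logarithmic and Riesz kernels in the classical range, the support is the complement of a cap (Dragnev and Saff, 2007; Brauchart et al., 2018). Bilyk et al. (2021) prove that minimizers have support with empty interior for analytic kernels that are not positive definite up to a constant. Our kernel is strictly positive definite, and we obtain the number and position of the components.

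**Counting Support Points.** Deriving discreteness from analyticity goes back to Smith (1971). Dytso et al. (2020) and Polyanskiy and Wu (2020) bound support sizes by counting complex zeros. We borrow both ideas. The count becomes exact through a stable form of the linear programming bound of Delsarte, Goethals and Seidel (1977). Our roughness bound adapts the interface argument of Modica and Mortola (1977) to a potential that changes with $q$.

## 3 Preliminaries

Dynamics are indexed by $\theta\in\Theta=[0,1]^k$. Under a fixed data-collection policy, a length-$H$ window $w$ has law $\rho_\theta$. Cosine similarity sees only directions, so an encoder is any measurable map $E$ from windows to the unit sphere $S^m$, where $m=d_z-1\ge1$. We write $\sigma$ for the uniform law on $S^m$ and fix a pole $e$. For an inverse temperature $\beta>0$, set
$$K(y,y')=\exp\big(-\tfrac\beta2\|y-y'\|^2\big),\qquad U_\nu(y)=\int K(y,y')\,d\nu(y'),\qquad I(\nu)=\int U_\nu\,d\nu .$$

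**Definition 1.** Training with anchor $\theta_0$ and share $q\in[0,1)$ draws dynamics from $\Pi=q\delta_{\theta_0}+(1-q)\mathrm{Unif}(\Theta)$. The resulting law of $E(w)$ is $\nu_E$.

**Definition 2.** The centroid, variance and roughness of an encoder are
$$\mu(\theta)=\mathbb E_{\rho_\theta}E(w),\qquad v(\theta)=1-\|\mu(\theta)\|^2,\qquad \mathcal R(E)=\int_\Theta\|\nabla\mu\|_{\rm op}^2\,d\theta .$$

**Definition 3.** Positive pairs are independent windows with a common $\theta\sim\Pi$. The loss is
$$\mathcal L(E)=\tfrac\beta2\,\mathbb E\|E(w)-E(w^+)\|^2+I(\nu_E)=\beta\int v\,d\Pi+I(\nu_E).$$

At $\beta=2$ this is the objective $\mathcal L_{align}+\mathcal L_{uniform}$ analyzed by Xu et al. The exact large-batch limit of the softmax loss has $F(\nu)=\int\log U_\nu\,d\nu$ in place of $I(\nu)$ (Wang and Isola, 2020).

**Definition 4.** A ring of radius $\phi\in(0,\pi)$ is the set $\{y:\langle y,e\rangle=\cos\phi\}$ with its uniform law. For $m=1$ it is a pair of points.

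The eigenvalue of $K$ on spherical harmonics of degree $\ell$ is
$$\kappa_\ell=\exp(-\beta)\,\Gamma\big(\tfrac{m+1}2\big)\sum_{j\ge0}\frac{(\beta/2)^{\ell+2j}}{j!\,\Gamma(\ell+j+\frac{m+1}2)} .$$
Thus $\kappa_{\ell+1}/\kappa_\ell\asymp1/(\ell+1)$ and $\log\kappa_\ell\sim-\ell\log\ell$. Positive constants $c,C$ may change between lines. They depend only on $m,k,\beta$ and the constant $B$ of Assumption 1.

## 4 Latent Geometry Under Anchoring

### 4.1 Condensation Onto Rings

After a rotation, the latent law of a perfectly aligned encoder lies in the set $\mathcal P_q$ of probability measures $\nu\ge q\delta_e$. Let $I_q=\min_{\mathcal P_q}I$.

**Theorem 1 (Condensation).** Let $0<q<1$.

(a) Every encoder has $\mathcal L(E)\ge I_q$. The minimizer $\nu_q$ of $I$ on $\mathcal P_q$ is unique. It consists of $q\delta_e$, finitely many rings, and possibly an atom at $-e$.

(b) For every minimizer of $F$ on $\mathcal P_q$, the point $e$ is isolated in the support. The rest of the support lies in the zero set of a nonzero real-analytic function.

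The proof is in Appendix A.2. Unanchored codes settle at the minima of their potential. The anchor prevents this potential from being constant, and analyticity makes its set of minima thin.

### 4.2 Counting And Locating The Rings

Let $N(q)$ be twice the number of rings of $\nu_q$, plus one if $-e$ carries mass. The Delsarte–Goethals–Seidel numbers are
$$D_{2n}=\binom{n+m}m+\binom{n+m-1}m,\qquad D_{2n+1}=2\binom{n+m}m .$$
Define the critical degree $t$ and the position $\xi\in(0,1]$ by
$$t=\min\{s:qD_s>1\},\qquad q=\frac{1-\xi}{D_t}+\frac\xi{D_{t-1}} .$$
Then $t\sim(2^{m-1}m!/q)^{1/m}$ as $q\to0$.

**Theorem 2 (Ring Law).** Fix $m$ and $\beta$, and let $q\to0$.

(a) Eventually $|N(q)-t|\le1$. For each $\eta>0$, eventually $N(q)=t$ whenever $\xi\in[\eta,1-\eta]$.

(b) For each fixed $i$, the $i$-th smallest ring radius satisfies $t\phi_i\to2j_{m/2,i}$, where $j_{m/2,i}$ is the $i$-th positive zero of the Bessel function $J_{m/2}$.

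(c) Eventually $c\kappa_{t+1}\le I_q-I_0\le C\kappa_t$.

See Appendix A.4. Neither the limiting count nor the limiting radii depend on the temperature. For $d_z=2$ and small $q$ outside the transition intervals, the continuum of dynamics is quantized to exactly $\lceil1/q\rceil$ codes. For $d_z=3$, which LDG uses in three of its four environments, there are about $q^{-1/2}$ rings. The inner ones have radii $j_{1,i}\sqrt q$ to leading order, like the dark rings of an Airy pattern.

Intuitively, the rapid decay of $\kappa_\ell$ makes the optimum match as many moments of $\sigma$ as it can. An atom of mass $q$ first obstructs this at degree $t$. The potential then has as many zeros near $[-1,1]$ as a polynomial of degree $t$, and each ring uses two.

### 4.3 Roughness At Finite Window Length

**Assumption 1.** We have $k\ge\max(2,m)$, and there is an estimator $\hat\theta(w)\in\Theta$ such that, for all $\theta,\theta'$,
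$$\int\big(\sqrt{d\rho_\theta}-\sqrt{d\rho_{\theta'}}\big)^2\le BH\|\theta-\theta'\|^2,\qquad \mathbb E_{\rho_\theta}\|\hat\theta-\theta\|^4\le B/H^2 .$$

**Remark.** The inequalities say that a window resolves $\theta$ at the parametric rate. For example, let $s_{i+1}=f(s_i,a_i)+M(s_i,a_i)\theta$ plus standard Gaussian noise. Suppose the window's initial law is independent of $\theta$, and the $k$ singular values of $M$ are bounded above and below. The chain rule for relative entropy gives the first inequality. Averaging the one-step least-squares estimates and projecting onto $\Theta$ gives the second. The dimension condition holds in LDG, where $k\ge8$ and $m\le4$.

Let $X(E)=\mathcal L(E)-I_q$ and $X^*=\inf_EX(E)$. Call $E$ *near-optimal* if $X(E)\le2X^*$.

**Theorem 3 (Roughness Law).** Under Assumption 1, there are $q_0,H_0>0$ such that the following holds for $H\ge H_0$ and every near-optimal $E$.

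(a) If $q=0$, then $X^*\asymp1/H$ and $\mathcal R(E)\asymp1$.

(b) If $0<q\le q_0$, put $S=1+\sqrt{H\kappa_t}$. Then $HX^*$ and $\mathcal R(E)$ both lie in $[t^{-C}S,\,t^CS]$, and $\mathrm{Lip}(\mu)\ge t^{-C}S$.

**Corollary 4 (Critical Anchor Share).** Let $H\to\infty$ with $E$ near-optimal.

(a) For fixed $q\in(0,q_0]$, the law $\nu_E$ converges to $\nu_q$ up to rotation. With constants depending on $q$, we have $X^*\asymp H^{-1/2}$, $\mathcal R(E)\asymp\mathrm{Lip}(\mu)\asymp\sqrt H$ and $\sup_\theta v(\theta)\asymp1$.

(b) If $q=\lambda\,2^{m-1}m!\,(\log\log H/\log H)^m$ with $\lambda>0$ fixed, then
$$\frac{\log\mathcal R(E)}{\log H}\longrightarrow\frac12\max\{0,\,1-\lambda^{-1/m}\}.$$

Both are proved in Appendix A.5. Up to powers of $t$, leaving a fraction $\varepsilon$ of the dynamics between rings costs $\varepsilon\kappa_t$ in uniformity. Crossing the gaps within that fraction costs $1/(\varepsilon H)$ in alignment. The best choice is $\varepsilon\approx1/S$.

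## 5 Consequences For Policy Adaptation

**Longer Windows Do Not Restore Smoothness.** The regret bound of Xu et al. increases with a consistency radius $\delta_e$ and an encoder constant $L_E$. At a small fixed anchor share, the alignment loss tends to zero, yet $\delta_e^2\ge\sup v$ stays bounded away from zero. Moreover, $D_{TV}(\rho_\theta,\rho_{\theta'})\le\sqrt{BH}\|\theta-\theta'\|$. So the ratio defining $L_E$ stays bounded away from zero even among arbitrarily close dynamics. By Lemma A.3, $\sqrt H$ is the largest order of $\mathrm{Lip}(\mu)$ that any encoder can have.

**Slow Annealing Suffices.** Keeping the anchor share at the threshold of Corollary 4(b) makes the roughness polylogarithmic in $H$. Exceeding it by any constant factor makes the roughness polynomial.

## 6 Conclusion

Anchoring changes the geometry that the contrastive objective selects. The optimum is a system of rings, and above an explicit anchor share the gaps between them force a rough encoder.

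These results concern the population contrastive term under a fixed data-collection policy. They do not cover LDG's reconstruction and reward terms, and we report no experiments. The threshold is asymptotic and gives no numerical recommendation at $H=50$. For the softmax functional we prove only Theorem 1(b), so its analogues of Theorems 2 and 3 remain open.

## References

- Bilyk, Glazyrin, Matzke, Park, Vlasiuk (2021). Energy on spheres and discreteness of minimizing measures. arXiv:1908.10354.
- Brauchart, Dragnev, Saff, Womersley (2018). Logarithmic and Riesz equilibrium for multiple sources on the sphere: the exceptional case. arXiv:1706.09346.
- Delsarte, Goethals, Seidel (1977). Spherical codes and designs. *Geom. Dedicata* 6.
- Dragnev, Saff (2007). Riesz spherical potentials with external fields and minimal energy points separation. *Potential Anal.* 26.
- Dytso, Yagli, Poor, Shamai (2020). The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. *IEEE Trans. Inf. Theory* 66.
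- Fang, He, Long, Su (2021). Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training. *PNAS* 118.
- Griepentrog, Höppner, Kaiser, Rehberg (2008). A bi-Lipschitz continuous, volume preserving map from the unit ball onto a cube. *Note Mat.* 28.
- Modica, Mortola (1977). Un esempio di Γ-convergenza. *Boll. Un. Mat. Ital. B* 14.
- Nguyen, Aeron, Brown, Ishwar (2026). Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291.
- Polyanskiy, Wu (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
- Smith (1971). The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Inf. Control* 18.
- Szegő (1975). *Orthogonal Polynomials*, 4th ed. AMS.
- Wang, Isola (2020). Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*.
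- Xu, Zhou, Pan, Deng, Liu, Chen, Yao (2026). Dynamics are learned, not told. arXiv:2606.02280.
- Zhao, Chen, Zhang, Zou, Che (2026). Shared Gaussianization. arXiv:2610.10299.

## A Proof of Lemmas And Theorems

### A.1 Notations And Classical Facts

Write $x=\cos\phi=\langle y,e\rangle$, and view functions of $x$ as functions on the sphere. A measure is *zonal* if it is invariant under orthogonal maps fixing $e$.

Let $p_\ell(x)$ be the orthonormal polynomials for $\sigma$, whose weight is proportional to $(1-x^2)^{m/2-1}$. Put $h_\ell=p_\ell(1)^2=\max_{[-1,1]} p_\ell^2\le C(\ell+1)^{m-1}$. For a function $f$ and a probability measure $\nu$, set
$$f_\ell=\int fp_\ell\,d\sigma,\qquad c_\ell=\int p_\ell\,d\nu,\qquad \mathcal E(\nu)=I(\nu)-\kappa_0,\qquad \gamma_s=\sqrt{\mathcal E(\nu)/\kappa_s}.$$

All $\kappa_\ell$ are positive, so $\sqrt I$ is an inner-product norm on signed measures. The harmonic expansion gives $\mathcal E(\nu)=I(\nu-\sigma)\ge\sum_{\ell\ge1}\kappa_\ell c_\ell^2$, with equality for zonal $\nu$. Since $s!/(s-j)!\ge(s/3)^j$,
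$$|c_{s-j}|\le\gamma_s(C/s)^{j/2}\qquad(0\le j<s).\tag{1}$$
Also $I(\delta_y-\delta_{y'})\le\beta\|y-y'\|^2$. Hence any coupling of $Y\sim\nu$ and $Y'\sim\nu'$ satisfies
$$\sqrt{I(\nu-\nu')}\le\sqrt\beta\;\mathbb E\|Y-Y'\|.\tag{2}$$

Given $s=2n+b$ with $b\in\{0,1\}$, put $\omega=(1+x)^b$. Let $\pi_i$ be the orthonormal polynomials for $\omega\sigma$. Norms of polynomials are taken in $L^2(\omega\sigma)$. Let $G_s$ be $\sum_{i\le n}\pi_i(1)\pi_i$ divided by its norm. We use the following classical facts.

**(F1)** $G_s$ is a multiple of the Jacobi polynomial $P_n^{(m/2,\,m/2-1+b)}$, and $\omega(1)G_s(1)^2=D_s$ (Szegő, Eq. 4.5.3; Delsarte et al., 1977). In particular $\pi_i(1)^2\asymp(i+1)^{m-1}$. The formulas for $D_s$ give $D_s\asymp s^m$ and $s(D_{s+1}/D_s-1)\to m$.

**(F2)** Gauss–Radau ($b=0$) or Gauss–Lobatto ($b=1$) quadrature gives a zonal probability measure $\nu^{(s)}$ with mass $1/D_s$ at $e$ that integrates spherical polynomials of degree at most $s$ exactly. Rotating it shows that $\max P\le D_sP_0$ for every nonnegative $P(x)$ of degree at most $s$.

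**(F3)** If $x=(z+z^{-1})/2$ with $|z|\ge2$, then $|p_\ell(x)|\asymp|\pi_\ell(x)|\asymp|z|^\ell$ uniformly (Szegő, Theorem 12.1.2). For $\ell\ge1$, $|p_\ell(\cos\phi)|\le C\min(\ell,1/\sin\phi)^{(m-1)/2}$ (Theorem 7.32.2).

**(F4)** Locally uniformly in $u\in\mathbb C$, $G_s(\cos(u/n))/G_s(1)\to\Gamma(\frac m2+1)(2/u)^{m/2}J_{m/2}(u)$. The largest zero of $p_n$ is $1-O(n^{-2})$ (Szegő, Theorems 8.1.1–8.1.2).

**(F5)** (Bernstein.) A trigonometric polynomial of degree $s$ that is bounded by $M$ on $\mathbb R$ has derivative bounded by $sM$ there, and is bounded by $M\exp(s|\operatorname{Im}\phi|)$ on $\mathbb C$. An algebraic polynomial bounded by $M$ on the ellipse $|z|=2$ is within $CM2^{-\ell}$, on $[-1,1]$, of a polynomial of degree less than $\ell$.

### A.2 Proof of Theorem 1

Let $\alpha$ be the law of the anchor's codes and $\tau$ the law of the other codes, so $\nu_E=q\alpha+(1-q)\tau$. Expanding the quadratic form gives
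$$I(\nu_E)=\int I\big(q\delta_y+(1-q)\tau\big)\,d\alpha(y)-q^2\big(1-I(\alpha)\big).$$
Since $1-K(y,y')\le\beta(1-\langle y,y'\rangle)$, we have $1-I(\alpha)\le\beta v(\theta_0)$. Therefore
$$X(E)\ge\beta q(1-q)v(\theta_0)+\beta(1-q)\int v\,d\theta+\int\big[I(q\delta_y+(1-q)\tau)-I_q\big]d\alpha(y).\tag{3}$$
All three terms are nonnegative, so $\mathcal L\ge I_q$.

By compactness and strict convexity, $\nu_q$ exists and is unique, hence zonal. Put $\mathcal E_q=\mathcal E(\nu_q)>0$ and $V=U_{\nu_q}-\min U_{\nu_q}\ge0$. The first-order condition says that $V$ vanishes on the support of $\nu_q-q\delta_e$. Its coefficients are $V_\ell=\kappa_\ell c_\ell$ for $\ell\ge1$, so $V$ is entire in $x$ by (F3). Moreover,
$$qV(1)=\int V\,d\nu_q=V_0+\mathcal E_q>0.\tag{4}$$
Thus $V$ has finitely many zeros in $[-1,1]$, and $1$ is not among them. This proves (a). For later use, convexity also gives
$$I\big(q\delta_e+(1-q)\tau\big)-I_q\ge2(1-q)\int V\,d\tau.\tag{5}$$

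For (b), let $\nu$ minimize $F$ and write $U=U_\nu$. The first variation
$$W(y)=\log U(y)+\int\frac{K(y,y')}{U(y')}\,d\nu(y')$$
is real-analytic and equals $\min W$ on the support of $\nu-q\delta_e$. The measure $U^{-1}\nu$ has an atom, so it is not a multiple of $\sigma$. Strict positive definiteness and the arithmetic–geometric mean inequality give
$$\kappa_0\Big(\int\frac{d\nu}U\Big)^2<\iint\frac{K(y,y')}{U(y)U(y')}\,d\nu\,d\nu\le\iint\frac{K(y,y')}{U(y)^2}\,d\nu\,d\nu=\int\frac{d\nu}U .$$
Hence $\kappa_0\int U^{-1}d\nu<1$. Two applications of Jensen's inequality yield
$$\int W\,d\sigma=\int\log U\,d\sigma+\kappa_0\int\frac{d\nu}U<\log\kappa_0+1<F(\nu)+1=\int W\,d\nu .$$
This forces $W(e)>\min W$, so $W-\min W$ is the required analytic function. ∎

### A.3 Moment Lemmas

**Lemma A.1.** Suppose $\mathcal E(\nu)\le\kappa_{s-1}$ or $\nu=\nu^{(s)}$. Then, uniformly as $s\to\infty$:

1. $\int P\,d\nu=(1+o(1))P_0$ for nonnegative $P(x)$ of degree at most $s/2$.
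2. $\nu(\sin\phi\le r)\le C\max(r,1/s)^m$.
3. $|c_\ell|\le C(1+\ell/s)^m$ for all $\ell$.

In particular, $\mathcal E(\nu^{(s)})\le C\kappa_{s+1}$.

*Proof.* Item 1 is exact for $\nu^{(s)}$. Otherwise it follows from $|P_\ell|\le\sqrt{h_\ell}P_0$ and (1).

For $1\le j\le s/2$, the nonnegative polynomial $\omega G_j^2$ has mean $1$ and attains its maximum $D_j$ at $\phi=0$. Bounding its second derivative by (F5) shows that it is at least $D_j/2$ for $\phi\le1/j$. Item 1 then gives $\nu(\phi\le1/j)\le4/D_j$. The same argument applies at $-e$, which proves item 2.

For item 3, integrate the second bound of (F3) over dyadic ranges of $\sin\phi$. This gives $|c_\ell|\le C+C\ell^{(m-1)/2}s^{-m}$. Summing $\kappa_\ell c_\ell^2$ over $\ell>s$ proves the last claim. ∎

**Lemma A.2 (Top Coefficients).** Polynomials $Q,\tilde Q$ of degrees at most $i,i'$ satisfy
$$|(\omega Q\tilde Q)_\ell|\le C2^{i+i'-\ell}\|Q\|\|\tilde Q\|.\tag{6}$$
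If $Q=aG_s+R$, with $\deg R\le n$ and $R\perp G_s$, then $P=\omega Q^2$ satisfies
$$P_0=a^2+\|R\|^2,\qquad P(1)=a^2D_s,\qquad |P_{s-j}|\le C4^j\big(a^2/s+\|R\|^2\big).\tag{7}$$

*Proof.* By (F3), $|Q|\le C2^i\|Q\|$ on the ellipse $|z|=2$, and likewise for $\tilde Q$. Since $p_\ell$ is orthogonal to lower degrees, (F5) gives (6).

The first two identities in (7) hold because $R\perp G_s$ means $R(1)=0$. For the third, let $\hat Q$ be the part of $Q$ spanned by the $\pi_i$ with $i\ge n-j$. Then $\omega(Q^2-\hat Q^2)$ has degree less than $s-j$, so (6) gives $|P_{s-j}|\le C2^j\|\hat Q\|^2$. By (F1), each squared coefficient of $G_s$ is at most $C/s$. Hence $\|\hat Q\|^2\le C(j+1)a^2/s+2\|R\|^2$. ∎

### A.4 Proof of Theorem 2

Here $c_\ell$ and $\gamma_s$ refer to $\nu_q$. It suffices to argue along sequences $q\to0$ on which $\xi$ converges.

**1. Energy.** The measure $(1-\xi)\nu^{(t)}+\xi\nu^{(t-1)}$ lies in $\mathcal P_q$. Convexity and Lemma A.1 give
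$$\mathcal E_q\le C(\kappa_{t+1}+\xi\kappa_t).$$
Hence $\gamma_{t-1}\to0$, and $\gamma_t\to0$ if $\xi\to0$. Also, Lemma A.1 applies to $\nu_q$ with $s=t$.

For any large $s$ we have $qD_s\le\int\omega G_s^2\,d\nu_q$. Expanding the integral with (7) and (1) gives
$$s(qD_s-1)\le C\big(|c_s|+\gamma_{s-1}\big).\tag{8}$$
At $s=t+1$, the left side is at least $m-o(1)$ and the right side is at most $C\gamma_{t+1}$. This proves (c).

**2. Upper count.** Suppose $s\in\{t,t+1\}$, $\gamma_{s-1}\to0$ and $\liminf s(qD_s-1)>0$. We claim that eventually $N\le s$.

By (8), $|c_s|$ is bounded away from zero. Let $r=\delta s$ for a small constant $\delta>0$. For $\ell=s-1-j\ge1$,
$$|V_\ell|\le\sqrt{\kappa_\ell\mathcal E_q}\le\gamma_{s-1}\kappa_s(Cs)^{1+j/2}.$$
For $j\ge1$, Lemma A.1 gives $|V_{s+j}|\le C\kappa_s(C/s)^j(3+j)^m$. Summing these bounds, for large $s$,
$$\sum_{1\le\ell<s}|V_\ell|r^\ell\le\frac{C\gamma_{s-1}}\delta\,\kappa_sr^s,\qquad \sum_{\ell>s}|V_\ell|r^\ell\le C\delta\,\kappa_sr^s .$$
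Since $V$ vanishes somewhere on $[-1,1]$, we also have $|V_0|\le C\sum_{\ell\ge1}|V_\ell|2^\ell=o(\kappa_sr^s)$.

Choose $\delta$ small and then $s$ large. By (F3), $|V-V_sp_s|<|V_sp_s|$ on the ellipse $|z|=r$. Rouché's theorem shows that $V$ has exactly $s$ zeros inside. Since $V\ge0$ on $[-1,1]$, each ring is at least a double zero, and an atom at $-e$ is at least a simple zero. Thus $N\le s$.

Apply the claim with $s=t$ if $\lim\xi>0$, noting that $t(qD_t-1)\sim m\xi$. Apply it with $s=t+1$ if $\xi\to0$.

**3. Lower count.** Suppose $s\in\{t-2,t-1\}$ and $\liminf s(1-qD_s)>0$. If $N\le s=2n+b$, there is a nonzero $Q$ of degree at most $n$ such that $P=\omega Q^2$ vanishes on the support of $\nu_q-q\delta_e$. When $b=0$ and $-e$ carries mass, there are at most $n-1$ rings, so $Q$ can also vanish at $-1$.

Write $Q=aG_s+R$ as in Lemma A.2. By (7) and (1),
$$0=\int P\,d(\nu_q-q\delta_e)\ge a^2(1-qD_s)+\|R\|^2-C\gamma_s\big(a^2/s+\|R\|^2\big).$$
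The right side is eventually positive because $\gamma_s\to0$. Hence $N>s$. The hypothesis always holds for $s=t-2$, and it holds for $s=t-1$ if $\lim\xi<1$. Together with Step 2, this proves (a).

**4. Radii.** Now take $s=N=2n+b$. Then $\gamma_{s-1}\to0$, since $N=t+1$ can occur infinitely often only if $\xi\to0$. Let $Q$ be a unit-norm polynomial of degree $n$ whose zeros are the $n$ rings. For $i<n$,
$$\int\omega Q\pi_i\,d\nu_q=q\,\omega(1)Q(1)\pi_i(1).$$
The integrand has degree $s-(n-i)$. By (6) and (1), replacing $\nu_q$ by $\sigma$ changes the integral by at most $C\gamma_{s-1}(C/s)^{(n-1-i)/2}$. With $a=q\,\omega(1)Q(1)G_s(1)$, it follows that
$$R:=Q-aG_s=\sum_{i\le n}\varepsilon_i\pi_i,\qquad \sum_{i<n}|\varepsilon_i|\le C\gamma_{s-1}.$$
Evaluating at $x=1$ gives $Q(1)(1-qD_s)=\sum_{i\le n}\varepsilon_i\pi_i(1)$. By (a) and (F1),
$$|1-qD_s|\le C/s,\qquad |Q(1)|\le G_s(1)\le C\sqrt s\,\pi_n(1),\qquad \pi_i(1)\le C\pi_n(1).$$
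So $\varepsilon_n\to0$ as well. Therefore $\|R\|\to0$ and $|a|\to1$.

By (F2), $\omega R^2\le D_s\|R\|^2$ on $[-1,1]$. By (F5), $R(\cos(u/n))/G_s(1)\to0$ locally uniformly in $\mathbb C$. Thus $Q(\cos(u/n))/(aG_s(1))$ has the Bessel limit in (F4). Hurwitz's theorem gives $n\phi_i\to j_{m/2,i}$, and $n\sim t/2$ proves (b). ∎

### A.5 Proof of Theorem 3 And Corollary 4

The first lemma is the standard Hellinger form of the Cramér–Rao inequality.

**Lemma A.3.** The centroid is Lipschitz, and $\|\nabla\mu(\theta)\|_{\rm op}^2\le4BHv(\theta)$ almost everywhere. If $q\le1/2$, then $\int v\,d\theta\le CX$ and $\mathcal R\le CHX$.

*Proof.* Write $\mu(\theta')-\mu(\theta)=\int(E-\mu(\theta))\,d(\rho_{\theta'}-\rho_\theta)$, and factor the difference of densities as a difference of squares. Cauchy–Schwarz gives
$$\|\mu(\theta')-\mu(\theta)\|^2\le2BH\|\theta'-\theta\|^2\big(v(\theta)+\mathbb E_{\rho_{\theta'}}\|E-\mu(\theta)\|^2\big).$$
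Let $\theta'\to\theta$. The remaining claims follow from (3). ∎

**Lemma A.4.** For each $j\ge1$, some Lipschitz map $\Psi_j:[0,1]^j\to S^j$ sends the uniform law to the uniform law.

*Proof.* There is a bi-Lipschitz map with constant Jacobian from the cube onto the ball (Griepentrog et al., 2008). Compose it with the radial equal-volume map onto the upper hemisphere, which is Lipschitz. The boundary goes to the equator. Reflect the cube across a face and the hemisphere across the equator, then rescale the doubled cube. ∎

**1. The baseline.** The encoder $\Psi_m(\hat\theta_1,\dots,\hat\theta_m)$ has $v\le C/H$ and, by (2), $\mathcal E(\tau)\le C/H$. Thus $X^*\le C(1/H+q)$.

Conversely, the degree-one harmonics show that every encoder satisfies
$$c\Big\|\int y\,d\nu_E\Big\|^2\le\mathcal E(\nu_E)\le X+\mathcal E_q\le X+q^2 .$$
The last inequality uses the competitor $q\delta_e+(1-q)\sigma$. When $X$ and $q$ are small, the variance of $\mu$ over $\Theta$ is therefore $1-\int v-\|\int\mu\|^2\ge1/2$. The Poincaré inequality and Lemma A.3 give
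$$c\le\mathcal R\le CHX.\tag{9}$$
For suitable $q_0,H_0$, it follows that $X^*>0$ and that (9) holds for all near-optimal encoders. This proves (a).

**2. An encoder with $X\le t^CS/H$.** We first build a measure that fills the gaps without disturbing low moments. Let $\zeta$ be the zonal law with uniform polar angle, and let $g=\sum_{\ell\le t}c_\ell(\zeta)p_\ell$. Since $|g|\le\sum_{\ell\le t}h_\ell=D_{2t}$,
$$\sigma'=(1-g/D_{2t})\,\sigma+\zeta/D_{2t}$$
is a probability measure with the same moments as $\sigma$ through degree $t$. Put
$$\eta=1-D_{t-2}/D_{t-1}\ge c/t,\qquad \nu'=(1-\eta)\nu^{(t-2)}+\eta\sigma'.$$
Then $\nu'\in\mathcal P_q$ and $\mathcal E(\nu')\le\sum_{\ell\ge t-1}\kappa_\ell h_\ell\le t^C\kappa_t$. Define
$$\nu^*=(1-1/S)\nu_q+\nu'/S=q\delta_e+(1-q)\tau^*.$$
Convexity and $H\kappa_t\le S^2$ give
$$I(\nu^*)\le I_q+t^CS/H,\qquad \mathcal E(\nu^*)\le t^C\kappa_t.\tag{10}$$

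Let $\Phi$ be the quantile function of the polar angle under $\tau^*$. Since $\tau^*\ge\zeta/(t^CS)$, it is $t^CS$-Lipschitz. It is also monotone and bounded, so $\int(\Phi')^2\le t^CS$.

Let $r=H^{-1/4}$. Take a $(1/r)$-Lipschitz cutoff $\chi:\Theta\to[0,1]$ that equals $0$ within distance $r$ of $\theta_0$ and $1$ beyond distance $2r$. Set
$$f(\theta)=\cos\big(\chi(\theta)\Phi(\theta_1)\big)\,e+\sin\big(\chi(\theta)\Phi(\theta_1)\big)\,\Psi_{m-1}(\theta_2,\dots,\theta_m),\qquad E=f(\hat\theta),$$
where $\Psi_{m-1}$ takes values in the equator. For $m=1$, use the signed angle in $[-\pi,\pi]$ and a fixed unit vector orthogonal to $e$.

For uniform $\theta$ we have three estimates.

- The increment $|\Phi(\hat\theta_1)-\Phi(\theta_1)|$ is at most $|\hat\theta_1-\theta_1|$ times the uncentered maximal function of $\Phi'$ at $\theta_1$. By the $L^2$ maximal inequality, its mean square is at most $t^CS/H$.
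- By Chebyshev's inequality, a given point lies between $\theta_1$ and $\hat\theta_1$ with probability at most $\int\min\{1,C/(Hu^2)\}\,du\le CH^{-1/2}$. Integrating against $\Phi'$ shows that the increment has mean at most $CH^{-1/2}$.
- Splitting according to whether $\|\theta-\theta_0\|\le3r$ gives $\mathbb E|\chi(\hat\theta)-\chi(\theta)|^2\le Cr^{k-2}/H+\mathbb P(\|\hat\theta-\theta\|>r)\le C/H$.

Anchor windows are sent to $e$ except with probability $B/(H^2r^4)=B/H$. Together these give $\int v\,d\Pi\le t^CS/H$.

Without the cutoff, $f(\theta)$ would have law $\tau^*$. The cutoff affects a set of volume at most $Cr^k\le CH^{-1/2}$. So $\nu_E$ and $\nu^*$ can be coupled at mean distance at most $CH^{-1/2}$. By (2) and (10),
$$I(\nu_E)\le I(\nu^*)+C\sqrt{\mathcal E(\nu^*)/H}+C/H\le I_q+t^CS/H .$$
Hence $X^*\le t^CS/H$.

**3. Mass on both sides of a gap.** Let $E$ satisfy $X\le\kappa_t$. By (3), after a rotation the measure $\nu=q\delta_e+(1-q)\tau$ has $I(\nu)\le I_q+X$. Lemma A.1 therefore applies to $\nu$ with $s=t$, and (5) gives $\int V\,d\tau\le X$.

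Take $n=\lfloor t/16\rfloor$ and let $x_1$ be the largest zero of $p_n$. Let $P$ be the multiple of $(p_n/(x-x_1))^2$ with $P_0=1$. Gauss quadrature and (F4) give
$$\int(1-x)P\,d\sigma=1-x_1\le C/t^2 .$$
By Lemma A.1, $\int P\,d\nu=1+o(1)$ and $\int(1-x)P\,d\nu\le C/t^2$.

For a large constant $A$, the region $\phi>A/t$ thus contributes at most $1/4$ to $\int P\,d\nu$. Since $P\le D_{2n}$, the anchor contributes at most $qD_{2n}\le1/8+o(1)$. The remainder comes from $\tau$ on $\phi\le A/t$. Combining this with item 2 of Lemma A.1,
$$\tau(\phi\le A/t)\ge ct^{-m},\qquad \tau\big(\phi\ge(A+1)/t\big)\ge1/2.\tag{11}$$

**4. The potential in the gap.** Let $\tilde V$ be the truncation of $V$ at degree $2t$. By Theorem 2(c) and (4), on $[-1,1]$,
$$|V-\tilde V|\le\sum_{\ell>2t}\kappa_\ell h_\ell=o(\mathcal E_q)=o(qV(1)).$$
Also $V_0\le qV(1)$ and $qD_{2t}\le C$. Applying (F2) to $\tilde V$ plus this error bound gives $|\tilde V|\le CV(1)$ on $[-1,1]$.

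By (F5), the entire functions $T(u)=\tilde V(\cos(u/t))/V(1)$ satisfy $|T(u)|\le C\exp(2|\operatorname{Im}u|)$, and $T(0)\ge1/2$. By Montel's theorem these conditions define a compact family, and no member vanishes identically on $[A,A+1]$. The derivatives are uniformly bounded on $\mathbb R$. So each $T$ has $|T|\ge c$ on some subinterval of $[A,A+1]$ of length $c$.

Consequently $V\ge c\kappa_{t+1}$ on an $x$-interval $J$ that separates the two regions in (11) and has length $3\Delta\ge c/t^2$.

**5. Crossing the gap.** Let $\bar x(\theta)=\langle e,\mu(\theta)\rangle$, and let $\Gamma\subset\Theta$ be the set where $\bar x$ lies in the open middle third of $J$. For uniform $\theta$, Chebyshev's inequality and Lemma A.3 give
$$\mathbb P\big(|\langle e,E(w)\rangle-\bar x(\theta)|>\Delta\big)\le t^CX=o(t^{-m}).$$
Therefore
$$|\Gamma|\le\tau(x\in J)+t^CX\le t^CX/\kappa_t .$$
By (11), $\bar x$ also lies on each side of the middle third on a set of measure at least $ct^{-m}$. Clip $\bar x$ to the middle third and apply the $L^1$ Poincaré inequality on the cube. This gives $\int_\Gamma\|\nabla\mu\|_{\rm op}\ge c\Delta t^{-m}$. Using Cauchy–Schwarz for $\mathcal R$,
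$$\min\{\mathcal R,\mathrm{Lip}(\mu)\}\ge t^{-C}/|\Gamma|\ge t^{-C}\kappa_t/X.\tag{12}$$
For a near-optimal encoder with $X>\kappa_t$, the final bound in (12) already follows from (9) and $\mathrm{Lip}(\mu)^2\ge\mathcal R$.

**6. Conclusion.** By Step 2, a near-optimal encoder has $X\le t^CS/H$. Then (9) and (12) bound both $\mathcal R$ and $\mathrm{Lip}(\mu)$ below by
$$\max\{c,\;t^{-C}H\kappa_t/S\}\ge t^{-C}S.$$
Finally, $\mathcal R\le CHX^*\le t^CS$. This proves Theorem 3. ∎

*Proof of Corollary 4.* For fixed $q$, we have $S\asymp\sqrt H$. Theorem 3 and Lemma A.3 give all the stated orders. Since $X\to0$, (3) shows that in any weak limit the anchor's law is a point mass and the energy is $I_q$. By uniqueness, the limit is a rotation of $\nu_q$.

In (b), $t\sim\lambda^{-1/m}\log H/\log\log H$. Hence $t^C=H^{o(1)}$ and $\kappa_t=H^{-\lambda^{-1/m}+o(1)}$. Substituting into Theorem 3(b) gives the limit. ∎
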